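\documentclass[11pt]{article}
\usepackage[margin=2.1cm]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bb}{\mathbb}
\newcommand{\cl}{\mathcal}
\newcommand{\ts}{\textstyle}
\newcommand{\E}{\bb E}
\renewcommand{\P}{\bb P}
\newcommand{\x}{{\bs x}}
\newcommand{\y}{{\bs y}}
\newcommand{\X}{{\bs X}}
\newcommand{\Y}{{\bs Y}}
\newcommand{\W}{{\bs W}}
\newcommand{\N}{{\bs N}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\ud}{\mathrm d}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Stairs in the waves: the optimal bitrate of oblivious\\ Gaussian kernel approximation in high dimension}
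\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A client compresses a signal to $b$ bits. A server must evaluate the Gaussian kernel between this signal and its own, within $\epsilon$, uniformly over a subset of the unit ball that neither of them knows. Real-valued features do this on any set of Gaussian width $w$ with $O(w^2/\epsilon^2)$ coordinates. We show that bits cannot match this rate, whatever the encoder and the decoder. For small $\epsilon$, $w\geq2$ and dimension $d\geq w^2/\epsilon^2$, the optimal number of bits is of order $w^2\epsilon^{-2}\log(1/\epsilon)$.

This is a special case of a formula for every compact set $\Sigma$ in the unit ball. We consider schemes that succeed with probability $1-\delta$ on each $1$-Lipschitz image of $\Sigma$ together with one extra point. We determine their optimal bitrate up to universal constants when $\epsilon$ is small, $d\geq\epsilon^{-2}(w(\Sigma)^2+\log(1/\delta))$ and $\delta\leq1/\log(1/\epsilon)$. For larger $\delta\leq1/4$, the lower bound loses an additive $O(\epsilon^{-2}\log\log(1/\epsilon))$. The formula is the cheapest allocation of numerical precision that makes a multiscale Gaussian width of $\Sigma$ smaller than $\epsilon$. It is attained by asymmetric random periodic features whose periodic map is built from a Cantor staircase.
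\end{abstract}

\section{Introduction}

Random Fourier features~\cite{RR} replace a kernel evaluation by an inner product of two short vectors. They are \emph{oblivious}, since the feature map is drawn without looking at the data. They are also \emph{uniform}, since one draw serves all the signals of a possibly infinite set. To be stored or transmitted, however, features must be turned into bits, and a nonconstant map to bits is discontinuous. A finite set rarely comes close to the discontinuities of a random map. An infinite set may straddle many of them.

Schellekens and Jacques~\cite{SJ} studied this difficulty in an asymmetric setting. A client sends the signs of its Fourier features, and a server correlates them with unquantized ones. They observed that the kernel is then recovered without distortion. They bounded the error on infinite sets, identified the trade-off between bitrate and accuracy as the final goal, and left finer quantizers and other periodic maps for future work. This raises two questions. How many bits does a uniform guarantee on a given set really cost? And can periodic features reach that cost?

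\paragraph{A formula for the bitrate:} We answer both questions for the Gaussian kernel on the unit ball, in high dimension and for small $\epsilon$. Consider the radii $r_i=2^{1-2^i}$, down to about $\epsilon^{1/4}$. Let $G_i$ be independent stationary Gaussian fields with amplitude and correlation length $r_i$. Define
\[
\ts \cl B_\epsilon(\Sigma)=\inf\Big\{\sum_i2^ik_i\ :\ \E\sup_{\x\in\Sigma}\sum_iG_i(\x)/\sqrt{k_i}\leq\epsilon\Big\}.
\]
One can read $k_i$ as the number of features that receive about $2^i$ bits. We model obliviousness by asking that a scheme succeed, with probability $1-\delta$, on each $1$-Lipschitz image of $\Sigma$ together with one extra point. Theorem~\ref{thm:main} states that the optimal bitrate is of order
\[
\cl B_\epsilon(\Sigma)+\epsilon^{-2}\log(1/\delta).
\]
The upper bound holds in any dimension. The lower bound covers arbitrary encoders and decoders. It needs $d\geq\epsilon^{-2}(w(\Sigma)^2+\log(1/\delta))$, the regime in which real features can reduce the dimension. For $1/\log(1/\epsilon)<\delta\leq1/4$ it loses an additive $O(\epsilon^{-2}\log\log(1/\epsilon))$.

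The formula shows which sets pay for discontinuity. In this regime, $s$-sparse signals need order $\epsilon^{-2}s\log(ed/s)$ bits. Compressible signals have the same Gaussian width up to a constant, yet need $\log(1/\epsilon)$ times more.

\paragraph{Where the cost comes from:} At each spatial scale, the message resolves some number of directions of the signal, and these numbers add up to at most the bitrate. If few directions are resolved at a small scale, then a small move inside the set can imitate a true displacement of the signal relative to the server's point. We prove that these imitations can be composed across scales. Conversely, a Cantor staircase keeps a prescribed fraction of the features sensitive at each scale, and makes the others cheap to encode.

\subsection{Related work}

\paragraph{Quantized random features:} General periodic maps were introduced in~\cite{BRM}. The identity that lets us choose one of the two maps freely is from~\cite{SJ}. Stochastic, Lloyd--Max and noise-shaping quantizers are analyzed in~\cite{ZMDR,LL,ZKCS}. Each of these works concerns particular encoders.

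\paragraph{Binary embeddings of infinite sets:} Plan and Vershynin~\cite{PV} conjectured that $O(w^2/\epsilon^2)$ random hyperplanes preserve distances within $\epsilon$ on a set of width $w$. Upper bounds for this and related embeddings are given in~\cite{OR,Jac,HS}. The work closest to ours is that of Dirksen, Mendelson and Stollenwerk~\cite{DMS}. For shifted Gaussian hyperplanes, they prove a bound made of an entropy term and a local width term of order $\epsilon^{-3}$. They also show that the second term is needed for that embedding. Small balls are likewise the obstruction in one-bit compressed sensing~\cite{CMY}. These lower bounds do not apply to other encoders, since rounding real features already costs only $O(w^2\epsilon^{-2}\log(1/\epsilon))$ bits.

\paragraph{Lower bounds for arbitrary encoders:} For sets of $N$ points, oblivious schemes need order $\epsilon^{-2}\log(N/\delta)$ bits in high dimension~\cite{JW,AK,DS,DMS}. To our knowledge, no bound for arbitrary schemes exceeded the order $w^2/\epsilon^2$ at constant confidence, and no set-by-set characterization was known. We borrow several tools. Information and hypercontractivity bounds for detecting a small correlation from a message appear in~\cite{HLPS,ST}. We also use Talagrand's ultrametric subsets~\cite{Tal87}, Neeman's noise stability inequality~\cite{Nee}, and a decomposition of trees into uniform pieces familiar from fractal geometry~\cite{KS}.

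\subsection{Paper organization}

Sec.~\ref{sec:prelim} defines the problem and lists the results we quote. Sec.~\ref{sec:main} states the main theorem and its consequences. The upper bound is proved in Sec.~\ref{sec:upper} and the lower bound in Sec.~\ref{sec:lower}. Sec.~\ref{sec:cover} explains why the uniform bound of~\cite{SJ} needs a correction, and Sec.~\ref{sec:concl} concludes.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm and $\bb B^d$ for its unit ball. The Gaussian width of a set is $w(S)=\E\sup_{\x\in S}\langle\bs g,\x\rangle$, with $\bs g\sim\cl N(0,\bs I_d)$. The logarithm of its covering number at radius $u$ is $\cl H_u(S)$. Logarithms and entropies are natural. The symbols $c,C,\lesssim,\gtrsim,\asymp$ involve only universal positive constants. Throughout, $0<\delta\leq1/4$ and $0<\epsilon\leq\epsilon_0$, where $\epsilon_0$ is a small universal constant.

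\section{Preliminaries}
\label{sec:prelim}

\subsection{Signals and oblivious schemes}

The kernel is $\kappa(\x,\y)=\exp(-\|\x-\y\|^2/2)$, and $\Sigma\subset\bb B^d$ is nonempty and compact.

\begin{definition}[Oblivious scheme]
\label{def:scheme}
A \emph{$b$-bit scheme} consists of maps $\Enc:\bb R^d\to\{0,1\}^b$ and $\Dec:\{0,1\}^b\times\bb R^d\to\bb R$ that depend on a shared random seed and are jointly measurable. It is \emph{$(\epsilon,\delta)$-accurate} on $S$ if, on an event of probability at least $1-\delta$,
\[
|\Dec(\Enc(\x),\y)-\kappa(\x,\y)|\leq\epsilon\qquad\text{for all }\x,\y\in S.
\]
It is \emph{oblivious for $\Sigma$} if it is $(\epsilon,\delta)$-accurate on $\phi(\Sigma)\cup\{\y_0\}$ for every $1$-Lipschitz map $\phi:\Sigma\to\bb B^d$ and every $\y_0\in\bb B^d$. The least $b$ for which such a scheme exists is $b^*(\Sigma,\epsilon,\delta)$.
\end{definition}

The designer thus knows that the signal set is no more complex than $\Sigma$, but not where it lies. Cardinality, covering numbers and Gaussian width do not increase under $1$-Lipschitz maps. Any guarantee expressed through these quantities therefore yields an oblivious scheme in this sense.

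\subsection{Asymmetric random periodic features}

Draw $\bs\omega_j\sim\cl N(0,\bs I_d)$ and $\xi_j$ uniform on $[0,2\pi)$, all independently, and set $t_j(\x)=\langle\bs\omega_j,\x\rangle+\xi_j$. For bounded real $2\pi$-periodic functions $f,g$, let
\[
\ts\widehat\kappa_{f,g}(\x,\y)=\frac1m\sum_{j=1}^mf(t_j(\x))\,g(t_j(\y)).
\]
In terms of the Fourier coefficients $\hat f_n,\hat g_n$, \cite[Prop.~3]{SJ} gives
\begin{equation}
\label{eq:mean}
\ts\E\,\widehat\kappa_{f,g}=\sum_{n\in\bb Z}\hat f_n\hat g_n^*\,\kappa^{n^2},\qquad\text{and in particular}\qquad\E\,\widehat\kappa_{f,\cos}=(\Re\hat f_1)\,\kappa .
\end{equation}
For fixed $\x$, the phases $t_j(\x)$ modulo $2\pi$ are independent, uniform, and independent of all the $\bs\omega_j$.

\subsection{Gaussian tools}

We freely use Gaussian concentration and the inequalities of Sudakov, Sudakov--Fernique, Dudley and Bernstein~\cite{Ver}. For a finite metric space $(T,D)$, let $\gamma_\alpha(T,D)=\inf\max_t\sum_{n\geq0}2^{n/\alpha}D(t,T_n)$, where $|T_0|=1$ and $|T_n|\leq2^{2^n}$. Taking $T_n=T$ as soon as this is allowed shows that $\gamma_1\lesssim\sqrt{\log|T|}\,\gamma_2$. All Gaussian processes below are centered.

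\begin{itemize}
\item[(T1)] \emph{Unions} (from concentration). If a Gaussian process has variances at most $\sigma^2$, its expected supremum over a union of $n$ sets exceeds the largest of the $n$ expected suprema by at most $\sigma\sqrt{2\log n}$.
\item[(T2)] \emph{Chevet--Gordon}~\cite{Ver}. Let $\bs A$ be a standard Gaussian matrix with $n$ rows, and let $K$ lie in the centered ball of radius $r$. Then $\sup_{\bs h\in K}\|\bs A\bs h\|\leq w(K)+r\sqrt n+r\sqrt{2u}$ with probability at least $1-e^{-u}$.
\item[(T3)] \emph{Majorizing measures}~\cite{Tal87}, \cite[Thm~1.10]{MN}. A Gaussian process with canonical metric $D$ has expected maximum of order $\gamma_2(T,D)$. Moreover, every finite metric space $(T_0,D)$ has a subset $T$ with an ultrametric $D'\leq D$ such that $\gamma_2(T,D')\gtrsim\gamma_2(T_0,D)$.
\item[(T4)] \emph{Mixed-tail chaining}~\cite[Thm~3.5]{Dir}. Suppose that $\P[|Z_s-Z_t|>\sqrt uD_2(s,t)+uD_1(s,t)]\leq2e^{-u}$ for all $s,t\in T$ and $u>0$. Then for $u\geq1$, with probability at least $1-e^{-u}$,
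\[
\ts\max_{s,t}|Z_s-Z_t|\lesssim\gamma_2(T,D_2)+\gamma_1(T,D_1)+\sqrt u\,{\rm diam}(T,D_2)+u\,{\rm diam}(T,D_1).
\]
\item[(T5)] \emph{Noise stability}~\cite{Nee}. Let $\N_1,\dots,\N_n$ be standard Gaussian vectors in $\bb R^d$, jointly Gaussian with covariance $\bs M\otimes\bs I_d$, where all entries of $\bs M$ are nonnegative. Among sets $A_j$ of prescribed Gaussian measures, parallel half-spaces maximize $\P[\N_j\in A_j\text{ for all }j]$.
\item[(T6)] \emph{Hypercontractivity}~\cite{Nel}. If $\N,\Y$ are jointly Gaussian standard vectors with cross-covariance $\beta\bs I_d$, then $\|\E[F(\N)\,|\,\Y]\|_{L^2}\leq\|F(\N)\|_{L^{1+\beta^2}}$.
\end{itemize}

\section{The optimal bitrate}
\label{sec:main}

Let $r_i=2^{1-2^i}$, so that $r_0=1$ and $r_i/r_{i+1}=2^{2^i}$. Let $L$ be the largest index with $r_L\geq\epsilon^{1/4}$. For $\epsilon_0$ small enough,
\begin{equation}
\label{eq:L}
2^L\asymp\log(1/\epsilon),\qquad27^L\leq\epsilon^{-1/4}.
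\end{equation}
Let $G_0,\dots,G_L$ be independent Gaussian fields on $\bb R^d$ with covariances $r_i^2\kappa(\x/r_i,\x'/r_i)$.

\begin{definition}[Precision allocation]
An \emph{allocation} is a vector $k=(k_0,\dots,k_L)$ of positive reals. Its \emph{cost} is $\sum_i2^ik_i$. It is \emph{regular} if $\frac32\leq k_i/k_{i+1}\leq3$ for all $i<L$. With $\lambda_i=k_i^{-1/2}$, we set
\[
\ts\Gamma_k(S)=\E\sup_{\x\in S}\sum_{i=0}^L\lambda_iG_i(\x),\qquad\cl B_\epsilon(\Sigma)=\inf\{\sum_i2^ik_i:\ \Gamma_k(\Sigma)\leq\epsilon\}.
\]
\end{definition}

\begin{theorem}[Optimal oblivious bitrate]
\label{thm:main}
Let $\Sigma\subset\bb B^d$ be compact and nonempty, $\epsilon\leq\epsilon_0$ and $\delta\leq1/4$. Put $\cl R=\cl B_\epsilon(\Sigma)+\epsilon^{-2}\log(1/\delta)$.
\begin{itemize}
\item[(i)] $b^*(\Sigma,\epsilon,\delta)\leq C\cl R$, and asymmetric random periodic features achieve this bound.
\item[(ii)] If $d\geq\epsilon^{-2}(w(\Sigma)^2+\log(1/\delta))$, then $b^*(\Sigma,\epsilon,\delta)\geq c\cl R-C\epsilon^{-2}\log\log(1/\epsilon)$.
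\item[(iii)] If, in addition, $\delta\leq1/\log(1/\epsilon)$, then $b^*(\Sigma,\epsilon,\delta)\asymp\cl R$.
\end{itemize}
\end{theorem}

The proof occupies the next two sections. We first record basic properties of allocations. Let $D_k$ be the canonical metric of $\sum_i\lambda_iG_i$, and let $\psi(r)=\sum_i\lambda_i\min(r,r_i)$. Define the blocks $I_0=(r_1,2]$, $I_i=(r_{i+1},r_i]$ for $0<i<L$, and $I_L=(0,r_L]$.

\begin{lemma}
\label{lem:alloc}
(a) $\Gamma_k(S)$ is nonincreasing in each $k_i$, does not increase under $1$-Lipschitz maps, and satisfies $\Gamma_{tk}=\Gamma_k/\sqrt t$.

(b) Every nonzero vector $\hat k\geq0$ is dominated by a regular allocation of at most six times its cost.

(c) If $k$ is regular and $r=\|\x-\x'\|\in I_i$, then $D_k(\x,\x')\asymp\psi(r)\asymp\lambda_ir$.
\end{lemma}
\begin{proof}
We have $D_k^2=\sum_j2\lambda_j^2r_j^2(1-e^{-r^2/2r_j^2})$, so (a) follows from Sudakov--Fernique.

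For (b), attach to each $j$ the sequence equal to $3^{j-i}\hat k_j$ for $i\geq j$ and to $(3/2)^{j-i}\hat k_j$ for $i<j$. Its cost is at most $6\cdot2^j\hat k_j$. The coordinatewise maximum of these sequences is regular.

For (c), note that $D_k^2\asymp\sum_j(\lambda_j\min(r,r_j))^2$. The numbers $\lambda_j\min(r,r_j)$ grow by a factor at least $\sqrt{3/2}$ per step up to $j=i$, where they are of order $\lambda_ir$. The next one is at most $\sqrt3\lambda_ir$. From there on, each is at most $\sqrt3/2$ times the previous one.
\end{proof}

The quantity $\cl B_\epsilon$ can be estimated from the partial widths $w_i=\E\sup_\Sigma G_i$.

\begin{proposition}[Explicit estimates]
\label{prop:est}
For every $\x\in\Sigma$,
\[
\ts w(\Sigma\cap(\x+r_i\bb B^d))\lesssim w_i\lesssim\min\big(w(\Sigma),\int_0^{r_i}\sqrt{\cl H_u(\Sigma)}\,\ud u\big).
\]
Moreover,
\[
\ts\sum_i2^iw_i^2\ \leq\ \epsilon^2\cl B_\epsilon(\Sigma)\ \leq\ \big(\sum_i(2^iw_i^2)^{1/3}\big)^3 .
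\]
\end{proposition}
\begin{proof}
The canonical metric of $G_i$ is of order $\min(\|\x-\x'\|,r_i)$. The first line thus follows from Sudakov--Fernique and Dudley. Next, $\max_i\lambda_iw_i\leq\Gamma_k(\Sigma)\leq\sum_i\lambda_iw_i$. The left inequality forces $k_i\geq w_i^2/\epsilon^2$. In the right one, take $k_i$ proportional to $(w_i/2^i)^{2/3}$.
\end{proof}

\begin{corollary}[The price of discontinuity]
\label{cor:width}
Let $\epsilon\leq\epsilon_0$, $w\geq2$ and $d\geq w^2/\epsilon^2$. The least bitrate of a scheme that is $(\epsilon,1/4)$-accurate on every $S\subset\bb B^d$ with $w(S)\leq w$ is of order $w^2\epsilon^{-2}\log(1/\epsilon)$. The lower bound also holds for schemes that estimate $\|\x-\y\|$ within $\epsilon$.
\end{corollary}
\begin{proof}
Let $\Sigma$ be a centered ball of radius $\epsilon^{1/4}$ in a subspace of dimension $\lfloor w^2/(4\sqrt\epsilon)\rfloor$. Then $w\lesssim w(\Sigma)\leq w/2$. Adding a point of $\bb B^d$ increases a width by at most $2/\sqrt{2\pi}<1$, so the scheme is oblivious for $\Sigma$. By Prop.~\ref{prop:est}, $\cl B_\epsilon(\Sigma)\gtrsim2^Lw^2/\epsilon^2$. Theorem~\ref{thm:main}(ii) applies, and its negative term is absorbed for small $\epsilon_0$. The claim on distances follows because $\kappa$ is a $1$-Lipschitz function of the distance. For the upper bound, use Cor.~\ref{cor:upper} below with $k_i=C(3/2)^{L-i}w^2/\epsilon^2$.
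\end{proof}

\begin{example}[Sparse and compressible signals]
For the $s$-sparse vectors of $\bb B^d$, we have $\cl H_u\leq s\log(3ed/(su))$ and $w(\Sigma)^2\asymp s\log(ed/s)$. Prop.~\ref{prop:est} gives $\cl B_\epsilon\asymp\epsilon^{-2}s\log(ed/s)$.

The set $\{\x\in\bb B^d:\|\x\|_1\leq\sqrt s\}$ has a width of the same order. However, it contains all $(s/r_L^2)$-sparse vectors of norm at most $r_L$. If $d\geq s/\epsilon^2$, this gives $w_L^2\gtrsim s\log(ed/s)$, and hence $\cl B_\epsilon\asymp\epsilon^{-2}s\log(ed/s)\log(1/\epsilon)$.
\end{example}

\begin{example}[Mixed precision]
Let $\Sigma$ be the union of $N$ points and a set of width $w\geq1$. Then $w_i\lesssim r_i\sqrt{\log N}+w$, so $\cl B_\epsilon\lesssim\epsilon^{-2}(\log N+w^2\log(1/\epsilon))$. The isolated points are served at the one-bit rate, although the encoder does not know which signals are isolated.
\end{example}

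\section{Staircase periodic features (upper bound)}
\label{sec:upper}

\subsection{The periodic map}

Fix a regular allocation $k$ and a precision $\eta\in(0,\epsilon]$. Put $m=\lceil k_0\rceil$ and $p_i=k_i/k_0\geq3^{-i}$.

Start from $\cl C_0=[0,2\pi]$. For $1\leq i\leq L$, cut each interval of $\cl C_{i-1}$ into $r_{i-1}/r_i$ equal parts, and keep the central fraction $k_i/k_{i-1}$ of each part. The resulting set $\cl C_i$ consists of $1/r_i$ intervals of length $\ell_i=2\pi p_ir_i$. Extend these sets periodically, and define the staircases
\[
\ts\Theta_i(t)=p_i^{-1}\int_0^t1_{\cl C_i}(\tau)\,\ud\tau .
\]
For $j\geq i\geq1$, the function $\Theta_j$ climbs by exactly $2\pi r_i$ across each interval of $\cl C_i$, and is flat elsewhere. Therefore
\begin{equation}
\label{eq:stairs}
|\Theta_L-\Theta_i|\leq2\pi r_i,\qquad\Theta_L(t)\in2\pi r_i\bb Z\quad\text{for }t\notin\cl C_i .
\end{equation}
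Let $f=\cos\Theta_L$, a continuous $2\pi$-periodic function. The quantized map $q$ is defined in the same way, after rounding $\Theta_L$ down to a multiple of $2\pi\Delta$, where $\Delta\in(\eta/2,\eta]$ is a power of two. Thus $\|q-f\|_\infty\leq2\pi\eta$.

By symmetry, $\Theta_L$ fixes the multiples of $\pi/2$, so $f(t)\cos t\geq0$. Also, $|f|=1$ within distance $\pi/6$ of $\pi\bb Z$. Hence
\[
\ts\nu:=\Re\hat f_1=\frac1{2\pi}\int_0^{2\pi}f(t)\cos t\,\ud t\geq1/\pi .
\]

Call \emph{depth} of $t$ the largest $i$ with $t\in\cl C_i$. If the depth is $i<L$, then by~\eqref{eq:stairs} the depth and the value $q(t)$ can be written with $O(2^i)$ bits of a prefix code. At depth $L$, $O(\log(1/\eta))$ bits suffice. The code length of a signal is thus governed by the counts
\[
N_i(\x)=\#\{j\leq m:\ t_j(\x)\in\cl C_i\}.
\]

\subsection{Uniform approximation error}

\begin{proposition}[Uniform error of staircase features]
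\label{prop:upper}
Let $k$ be regular with $k_0\geq\eta^{-2}\log(1/\delta)$, and let $S\subset\bb B^d$ satisfy $\Gamma_k(S)\leq\eta$. Let $g\in\{\cos,f\}$. With probability at least $1-\delta$, for all $\x,\y\in S$ and $i\leq L$,
\[
|\widehat\kappa_{f,g}(\x,\y)-\E\widehat\kappa_{f,g}(\x,\y)|\lesssim\eta,\qquad N_i(\x)\lesssim k_i .
\]
\end{proposition}
\begin{proof}
Let $\cl S$ be a maximal $\eta$-separated subset of $S$. For $\x_0\in\cl S$, let $K_{\x_0}=(S-\x_0)\cap\eta\bb B^d$. Since $2\eta\leq r_L$, Lemma~\ref{lem:alloc}(c), Sudakov and Sudakov--Fernique give
\begin{equation}
\label{eq:net}
\log|\cl S|\lesssim k_L,\qquad w(K_{\x_0})\lesssim\eta\sqrt{k_L}.
\end{equation}
Also, $k_L\geq3^{-L}k_0\geq\log(1/\delta)$ by~\eqref{eq:L}.

\emph{Step 1: the error on the net.} Let $r=\|\x-\x'\|\in I_i$ and $i'=\min(i+1,L)$. Write $t=t_1(\x)$ and $h=t_1(\x')-t$. Then $h\sim\cl N(0,r^2)$ is independent of $t$ modulo $2\pi$. By~\eqref{eq:stairs},
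\[
|f(t+h)-f(t)|\leq|\Theta_{i'}(t+h)-\Theta_{i'}(t)|+4\pi r .
\]
Jensen's inequality gives $\E_t|\Theta_{i'}(t+h)-\Theta_{i'}(t)|^n\leq|h|^np_{i'}^{1-n}$. Consequently,
\[
\E|f(t+h)-f(t)|^n\leq n!\,p_i\,(Cr/p_i)^n\qquad(n\geq2).
\]
The cosine obeys the same bound. Put $Z=\widehat\kappa_{f,g}-\E\widehat\kappa_{f,g}$. By Bernstein's inequality, with probability at least $1-2e^{-u}$,
\[
|Z(\x,\y)-Z(\x',\y)|\lesssim r\sqrt{u/k_i}+ru/k_i\lesssim D_k(\x,\x')\big(\sqrt u+u/\sqrt{k_L}\big).
\]
The same holds in the second variable.

Apply (T4) on $\cl S\times\cl S$, with $D_2$ a multiple of the sum of the two metrics $D_k$, with $D_1=D_2/\sqrt{k_L}$, and with $u\asymp\log(1/\delta)$. By (T3), the $\gamma_2$ term is $O(\Gamma_k(S))$. By~\eqref{eq:net}, so is the $\gamma_1$ term. The diameter terms are $O(\lambda_0\sqrt u)=O(\eta)$. Hoeffding's inequality bounds $Z$ at one pair. Hence $\max_{\cl S\times\cl S}|Z|\lesssim\eta$ with probability at least $1-\delta/2$.

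\emph{Step 2: the sensitive features.} For $\x_0\in\cl S$, let $J_i$ be the set of $j$ such that $t_j(\x_0)$ lies within $\ell_i$ of $\cl C_i$. Each $j$ belongs to $J_i$ with probability at most $3p_i$. By Chernoff's bound, $\P[|J_i|>Ck_i]\leq2^{-Ck_i}$ for every large $C$. The set $J_L$ is independent of the $\bs\omega_j$. We can therefore apply (T2) on $K_{\x_0}$, with $u=Ck_L$, both to all the rows and to the rows in $J_L$.

Take a union bound over $\x_0$ and $i$, using~\eqref{eq:net}. With probability at least $1-\delta/2$, for all $\x_0\in\cl S$ and all $\x\in S$ within $\eta$ of $\x_0$, the numbers $h_j=\langle\bs\omega_j,\x-\x_0\rangle$ satisfy
\[
\ts|J_i|\lesssim k_i,\qquad\sum_{j\leq m}h_j^2\lesssim\eta^2m,\qquad\sum_{j\in J_L}h_j^2\lesssim\eta^2k_L .
\]

\emph{Step 3: leaving the net.} The function $f$ is $p_L^{-1}$-Lipschitz. If $j\notin J_L$, it takes the same value at $t_j(\x)$ and $t_j(\x_0)$ unless $|h_j|>\ell_L$. By Cauchy--Schwarz,
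\[
\frac1m\sum_j|f(t_j(\x))-f(t_j(\x_0))|\leq\frac1{mp_L}\Big(\sum_{j\in J_L}|h_j|+\sum_j\frac{h_j^2}{\ell_L}\Big)\lesssim\eta+\frac{\eta^2}{p_L\ell_L}\lesssim\eta ,
\]
because $p_L\ell_L\geq9^{-L}r_L\geq\sqrt\eta$. The corresponding average for the cosine is $O(\eta)$ as well. Moreover, $\E_t|f(t+h)-f(t)|\leq|h|$, so $\E\widehat\kappa_{f,g}$ is $1$-Lipschitz in each variable. The bound of Step~1 thus extends to $S\times S$.

Finally, $N_i(\x)\leq|J_i|+\sum_jh_j^2/\ell_i^2\lesssim k_i+m\eta^2/\ell_i^2\lesssim k_i$, since $p_i\ell_i^2\geq27^{-L}r_L^2\geq\eta$.
\end{proof}

\begin{corollary}
\label{cor:upper}
For every allocation $k$ there is a scheme with $O(\sum_i2^ik_i+\epsilon^{-2}\log(1/\delta))$ bits that is $(\epsilon,\delta)$-accurate on $S\cup\{\y_0\}$ whenever $S\subset\bb B^d$, $\Gamma_k(S)\leq\epsilon$ and $\y_0\in\bb B^d$. In particular, Theorem~\ref{thm:main}(i) holds.
\end{corollary}
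\begin{proof}
Add $\epsilon^{-2}\log(1/\delta)$ to $k_0$, and regularize by Lemma~\ref{lem:alloc}(b). The extra point increases $\Gamma_k$ by $O(\lambda_0)=O(\epsilon)$. Let $\eta=c\epsilon$ with $c$ small. After multiplying $k$ by a constant, Prop.~\ref{prop:upper} applies to $S\cup\{\y_0\}$.

The client sends the codes of the values $q(t_j(\x))$. On the good event this takes $O(\sum_i2^iN_i(\x))=O(\sum_i2^ik_i)$ bits, by~\eqref{eq:L}. Longer messages are truncated. The server returns $\widehat\kappa_{q,\cos}/\nu$. By~\eqref{eq:mean} and $\|q-f\|_\infty\leq2\pi\eta$, the error is $O(\eta)$, hence at most $\epsilon$. Part (i) follows from Lemma~\ref{lem:alloc}(a).
\end{proof}

\begin{remark}
The same order of bitrate suffices when both signals are quantized. By~\eqref{eq:mean}, $\E\widehat\kappa_{f,f}$ is a function of $\kappa\in[0,1]$ with slope at least $2\nu^2$. The decoder can invert this function at the point of its range nearest to $\widehat\kappa_{q,q}$. Asymmetry is what keeps our decoder linear.
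\end{remark}

\section{Arbitrary encoders and decoders (lower bound)}
\label{sec:lower}

Fix a $b$-bit scheme that is oblivious for $\Sigma$. Assume that
\begin{equation}
\label{eq:dim}
d\geq\epsilon^{-2}\big(w(\Sigma)^2+\log(1/\delta)\big),\qquad\text{and put}\qquad\bar b=b+L\epsilon^{-2}.
\end{equation}
We extract from the encoder an allocation $k$ of cost $O(\bar b)$, and show that $\Gamma_k(\Sigma)<C_*\epsilon$. Three large universal constants are chosen in the order $M$, $A$, $C_*$, and $\epsilon_0$ is chosen last. Until the end of the proof of Prop.~\ref{prop:lower}, implicit constants do not depend on them.

\subsection{The allocation of an encoder}

Let $\W_s$, for $0\leq s\leq3$, be the position at time $3-s$ of a standard Brownian motion in $\bb R^d$, independent of the seed. Put $\X=\W_0\sim\cl N(0,3\bs I_d)$. For a measurable set $Q$, write $P_sQ(\bs z)=\P[\bs z+\sqrt s\,\bs g\in Q]$, so that $P_sQ(\W_s)=\P[\X\in Q\,|\,\W_s]$.

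Let $h(s)$ be the conditional entropy of $\Enc(\X/(A\sqrt d))$ given $\W_s$ and the seed. By the Markov property, $h$ is nondecreasing, with values in $[0,b]$.

Let $i_0\geq1$ be minimal with $2^{2^{i_0}}\geq M^2$. We call $i_0,\dots,L$ the \emph{levels}. Put $s_{i_0}=1$. For $i>i_0$, the interval $[r_i^2,r_ir_{i-1}]$ splits into $2^{i-1}$ intervals of the form $[s/2,s]$. Let $[s_i/2,s_i]$ be one on which $h$ increases least. With $\sigma_i=\sqrt{s_i}$ and $\sigma_{L+1}=0$, we have
\[
\ts\sigma_i\geq r_i,\qquad\sigma_{i+1}\leq\sigma_i/M,\qquad\sum_{i>i_0}2^i\big(h(s_i)-h(s_i/2)\big)\leq2b .
\]
Lemma~\ref{lem:alloc}(b) provides a regular allocation $k$ of cost $O(2^{i_0}\bar b)$ such that $k_i\geq\bar b$ for $i\leq i_0$, and $k_i\geq h(s_i)-h(s_i/2)$ at all levels. By~\eqref{eq:L}, and for $M\geq2$,
\begin{equation}
\label{eq:k}
\ts k_i\geq\sqrt\epsilon\,\bar b\geq L+1,\qquad\lambda_{i_0}\sqrt L\leq\epsilon,\qquad\sum_{j\geq i}\lambda_j\sigma_j\lesssim\lambda_i\sigma_i .
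\end{equation}

The allocation controls information on average, but we will need it at individual points. Fix the seed. We define partitions of $\bb R^d$ by downward induction, ignoring null cells. Let $\cl Q_{L+1}$ be the partition by the value of $\Enc(\cdot/(A\sqrt d))$. Given $\cl Q_{i+1}$, let $Q$ be the cell containing $\X$, and put $\iota_s=-\log P_sQ(\W_s)$. Call a point $\bs z$ \emph{$i$-typical} if
\[
\P\big[\,\iota_{s_i}-\iota_{s_i/2}\leq200k_i\ \text{ and }\ \iota_{s_i}\leq200\bar b\ \big|\ \X=\bs z\big]\geq1/2 .
\]
Obtain $\cl Q_i$ by splitting each cell of $\cl Q_{i+1}$ into its $i$-typical part and the rest.

\begin{lemma}
\label{lem:typical}
At every level $i$:

(a) over the draw of $\X$ and the seed, $\P[\X\text{ is not $i$-typical}]\leq0.03$;

(b) if $\bs z$ is $i$-typical and $R\geq1$, then $\P[\iota_{s_i}-\iota_{s_i/2}>C(k_i+\sqrt{R\bar b}+R)\,|\,\X=\bs z]\leq e^{-R}$.
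\end{lemma}
\begin{proof}
Write $s=s_i$ and $D=\iota_s-\iota_{s/2}$.

(a) The partition $\cl Q_{i+1}$ adds at most $L$ bits to the message. Hence $\E\iota_s\leq b+L\leq\bar b$ and $\E D\leq k_i+L$. Since $\E e^{-D}\leq1$, the negative part of $D$ has mean at most $1$, so $\E D_+\leq2k_i$. By Markov's inequality, the event in the definition of typicality fails with probability at most $3/200$. A second use of Markov's inequality gives (a).

(b) For any event $E$, we have $\|\E[\bs g\,|\,E]\|^2\leq2\log(1/\P[E])$, by Jensen's inequality applied to $e^{\langle\bs a,\bs g\rangle}$. Since $\nabla\log P_sQ(\bs z')=s^{-1/2}\E[\bs g\,|\,\bs z'+\sqrt s\bs g\in Q]$, the function $\sqrt{-\log P_sQ}$ is $(2s)^{-1/2}$-Lipschitz. Given $\X$, the vector $\W_s$ is Gaussian with covariance at most $s\bs I_d$. So $\sqrt{\iota_s}$ deviates from its conditional mean by more than $u$ with probability at most $2e^{-u^2}$. The same is true of $\sqrt{\iota_{s/2}}$.

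Take $u=\sqrt R+2$. Both deviations are at most $u$ on an event $E_0$ of conditional probability at least $1-e^{-R}>1/2$. This event meets the one in the definition of typicality. Let $\alpha,\alpha'$ be the values of $\sqrt{\iota_s},\sqrt{\iota_{s/2}}$ at a common outcome, and replace $\alpha'$ by $\min(\alpha,\alpha')$. Everywhere on $E_0$,
\[
D\leq(\alpha+2u)^2-(\alpha'-2u)_+^2\leq200k_i+8u\sqrt{200\bar b}+4u^2 .\qedhere
\]
\end{proof}

\subsection{A tree inside the signal set}

From here to the end of the proof of Prop.~\ref{prop:lower}, suppose for contradiction that $\Gamma:=\Gamma_k(\Sigma)\geq C_*\epsilon$.

\begin{lemma}
\label{lem:ultra}
There is a set $T\subset\Sigma$ with $\log|T|\lesssim d$, and an ultrametric $\mathsf u\leq\min(1,\|\x-\x'\|)$ on $T$, such that $\gamma_2(T,\psi\circ\mathsf u)\gtrsim\Gamma$.
\end{lemma}
\begin{proof}
Let $\eta=\Gamma/(\lambda_L\sqrt d)$. As $D_k\lesssim\lambda_L\|\x-\x'\|$, we have $\Gamma\lesssim\lambda_Lw(\Sigma)$. Thus $\eta\lesssim\epsilon$ by~\eqref{eq:dim}, and so $\eta\leq r_L$. Sudakov's inequality gives $\cl H_\eta(\Sigma)\lesssim d$. By comparing volumes, $\cl H_u(\Sigma)\lesssim d\log(3\eta/u)$ for $u\leq\eta$.

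Let $T_0$ be a smallest $\theta\eta$-net of $\Sigma$. By Dudley's inequality,
\[
\ts\Gamma-\Gamma_k(T_0)\lesssim\lambda_L\int_0^{\theta\eta}\sqrt{d\log(3\eta/u)}\,\ud u\lesssim\Gamma\,\theta\sqrt{\log(3/\theta)} .
\]
A small universal $\theta$ gives $\Gamma_k(T_0)\geq\Gamma/2$ and $\log|T_0|\lesssim d$.

Since $\psi$ is concave, $\psi(\|\x-\x'\|)$ is a metric. Apply (T3) to it on $T_0$, obtaining $T$ and $D'$. The function $\psi$ is strictly increasing on $[0,1]$ and constant afterwards, so $\mathsf u=(\psi|_{[0,1]})^{-1}\circ D'$ has the required properties.
\end{proof}

For $i_0\leq i\leq L+1$, the \emph{nodes of level $i$} are the closed $\mathsf u$-balls of radius $\sigma_i$. They form a tree with root $T$ and singleton leaves. Let $v_i(\x)$ be the node of level $i$ containing $\x$.

To the children of each node of level $i\leq L$ we attach Gaussian variables $Z_{v'}$ with
\[
\E Z_{v'}^2=\tfrac14s_i,\qquad\E Z_{v'}Z_{v''}=\tfrac14\big(s_i-\max(\mathsf u(v',v''),M\sigma_{i+1})^2\big)\geq0\quad(v'\neq v'').
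\]
Families with different parents are independent. This is a valid covariance: for an ultrametric $D\leq\sigma_i$, we have $s_i-D^2=\int_0^{s_i}1[D^2\leq t]\,\ud t$, and each integrand is the indicator of an equivalence relation. Set
\[
\ts Z(\x)=\sum_{i=i_0}^LZ_{v_{i+1}(\x)},\qquad H(\x)=\sum_{i=i_0}^L\lambda_iZ_{v_{i+1}(\x)} .
\]
Suppose the last common node of $\x\neq\x'$ has level $i$. Then $\mathsf u=\mathsf u(\x,\x')>\sigma_{i+1}$, and Lemma~\ref{lem:alloc}(c) gives
\begin{equation}
\label{eq:incr}
\|Z(\x)-Z(\x')\|_{L^2}\leq M\mathsf u\leq M\|\x-\x'\|,\qquad\|H(\x)-H(\x')\|_{L^2}\geq\lambda_i\mathsf u/\sqrt2\gtrsim\psi(\mathsf u).
\end{equation}
In particular, $\Gamma':=\E\max_TH\gtrsim\Gamma$ by (T3).

For $T'\subset T$ and a node $v$ meeting $T'$, let $a(v,T')=\E\max Z_{v'}$, where the maximum is over the children of $v$ that meet $T'$.

\begin{lemma}[Uniform subtree]
\label{lem:tree}
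There are a nonempty set $T'\subset T$ and numbers $a_i\geq0$ such that $a(v,T')\geq a_i$ for every node $v$ of level $i\leq L$ meeting $T'$. If $n_i$ is the number of these nodes, then
\[
\ts V:=\sum_i\lambda_ia_i\gtrsim\Gamma,\qquad\sum_i\lambda_i\sigma_i\sqrt{\log n_i}\lesssim V/M .
\]
\end{lemma}
\begin{proof}
Let $\tau=\Gamma'/(8L)$, and start with the single piece $T$. For $i=L,L-1,\dots,i_0$, split each current piece $P$ according to the integer $j_i=\lfloor\lambda_i\,a(v_i(\x),P)/\tau\rfloor$. This step does not divide the intersection of $P$ with a node of level $i$. It therefore preserves the values of $a$ at all levels $\geq i$.

Each final piece has its own label $(j_i)$. On it, with $a_i=\tau j_i/\lambda_i$ and $\bar a_i=a_i+\tau/\lambda_i$, the values of $a$ at level $i$ lie in $[a_i,\bar a_i]$. Descending greedily from the root shows that $\Gamma'\geq\tau\sum_ij_i$. Hence $\sum_ij_i\leq8L$, and there are at most $2^{9L}$ pieces. By (T1) and~\eqref{eq:k}, some piece $T'$ satisfies
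\[
\ts\E\max_{T'}H\geq\Gamma'-C\lambda_{i_0}\sqrt L\geq\Gamma'/2,
\]
provided $C_*$ is large.

By Sudakov's inequality, if a node of level $j<L$ has $n$ children meeting $T'$, then $M\sigma_{j+1}\sqrt{\log n}\lesssim\bar a_j$. Thus $\sqrt{\log n_i}\lesssim\sum_{j<i}\bar a_j/(M\sigma_{j+1})$. By~\eqref{eq:k},
\[
\ts\sum_i\lambda_i\sigma_i\sqrt{\log n_i}\lesssim M^{-1}\sum_j\lambda_j\bar a_j\leq M^{-1}(V+\Gamma'/8).
\]
Applying (T1) at each level, and taking $M$ large, we get
\[
\ts\Gamma'/2\leq\sum_i\lambda_i(\bar a_i+\sigma_i\sqrt{\log n_i})\leq2(V+\Gamma'/8).
\]
So $V\geq\Gamma'/8$, and both claims follow.
\end{proof}

From now on we keep only the nodes that meet $T'$. Choose a representative $\x_v\in v\cap T'$ in each of them, in such a way that every nonleaf node shares its representative with one of its children.

\subsection{Random placements of the tree}

Let $\bs Z_v$ and $\bs Z(\x)$ be the vectors formed by $d$ independent copies of the variables above. Let $\bs B_1,\bs B_2,\bs B_3$ be standard Brownian motions in $\bb R^d$, independent of each other, of $\bs Z$ and of the seed. Put $\bar\rho=16A^2\epsilon$ and $t_*=2-\frac14\sum_is_i\geq1$. For $0\leq\rho\leq\bar\rho$, define
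\[
\Y=\bs B_1(1),\qquad\X_\rho(\x)=\bs B_1(\rho)+\bs B_2(1-\rho)+\bs B_3(t_*)+\bs Z(\x).
\]
Each $\X_\rho(\x)$ has law $\cl N(0,3\bs I_d)$, and its cross-covariance with $\Y$ is $\rho\bs I_d$. The server holds $\y_0=-\Y/(A\sqrt d)$. With the threshold $\vartheta=\exp(-(4+\bar\rho)/(2A^2))$, let
\[
\cl A_\Y=\{\bs z\in\bb R^d:\ \Dec(\Enc(\bs z/(A\sqrt d)),\y_0)\leq\vartheta\}.
\]
This is a union of cells of $\cl Q_{L+1}$.

\begin{lemma}
\label{lem:test}
For each $\x\in T$, $\P[\X_{\bar\rho}(\x)\in\cl A_\Y]\geq1-1.01\delta$. Moreover, $\P[\exists\,\x\in T:\X_0(\x)\in\cl A_\Y]\leq1.01\delta$.
\end{lemma}
\begin{proof}
Take $A$ large in terms of $M$. By~\eqref{eq:incr} and a union bound over $e^{O(d)}$ pairs, the following holds with probability at least $1-e^{-d}$. For $\rho\in\{0,\bar\rho\}$, the map $\x\mapsto\X_\rho(\x)/(A\sqrt d)$ is $1$-Lipschitz from $T$ to $\bb B^d$, and $\y_0\in\bb B^d$. Kirszbraun's theorem, followed by projection onto $\bb B^d$, extends these maps to $\Sigma$. So Def.~\ref{def:scheme} applies to them.

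The coordinates of $\X_\rho(\x)+\Y$ have variance $4+2\rho$. By~\eqref{eq:incr}, $\E\max_TZ\leq Mw(\Sigma)$. By~\eqref{eq:dim}, $\bar\rho^2d\geq A^4(w(\Sigma)^2+\log(1/\delta))$. Concentration of the norm and (T2) now give
\[
\ts\|\X_{\bar\rho}(\x)+\Y\|^2\geq(4+\tfrac32\bar\rho)d,\qquad\max_{\x'\in T}\|\X_0(\x')+\Y\|^2\leq(4+\tfrac12\bar\rho)d .
\]
All these events together fail with probability at most $\delta/100$. The first inequality makes the kernel at most $\vartheta e^{-4\epsilon}<\vartheta-\epsilon$. The second makes it at least $\vartheta e^{4\epsilon}>\vartheta+\epsilon$. The accuracy of the scheme gives both claims.
\end{proof}

\subsection{Trading correlation for a move in the tree}

We will contradict Lemma~\ref{lem:test} by lowering $\rho$ from $\bar\rho$ to $0$ while descending the tree, without leaving $\cl A_\Y$. Each step uses the following change of measure, in the spirit of~\cite{ST}.

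\begin{lemma}
\label{lem:change}
Let $\N,\Y$ be as in (T6). Let $U$ take finitely many values and be conditionally independent of $\Y$ given $\N$. Let $U'$ have the law of $U$ and be independent of $\Y$. For every measurable set $E$ and every $t\geq0$,
\[
\P\big[(U,\Y)\in E,\ \P(U|\N)\leq e^t\,\P(U)\big]\leq e^{\beta^2t}\,\P[(U',\Y)\in E]^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $F_u(\N)=\P(u|\N)/\P(u)$ where this ratio is at most $e^t$, and $F_u=0$ elsewhere. Then $\E F_u\leq1$, so $\|F_u\|_{L^{1+\beta^2}}\leq e^{\beta^2t}$. The left side equals $\sum_u\P(u)\,\E\big[1_E(u,\Y)\,\E[F_u|\Y]\big]$. Apply Cauchy--Schwarz and (T6).
\end{proof}

\begin{lemma}[Exchange]
\label{lem:exchange}
There is a universal $c_1>0$ with the following property. Fix the seed and a node $v$ of level $i\leq L$, and suppose that $R_i:=a_i^2/(25s_i)\geq1$. Let $0\leq\rho'\leq\rho\leq\bar\rho$ with $\rho-\rho'\leq c_1\lambda_ia_i$. Let $\cl A'$ be a union of cells of $\cl Q_{i+1}$ that depends measurably on $\Y$. Then
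\[
\P\big[\X_\rho(\x_v)\text{ is $i$-typical and in }\cl A',\text{ but }\X_{\rho'}(\x_{v'})\notin\cl A'\text{ for all children }v'\text{ of }v\big]\leq3e^{-R_i}.
\]
\end{lemma}
\begin{proof}
Write $s=s_i$, $R=R_i$ and $\X=\X_\rho(\x_v)$. Let $t=s-(\rho-\rho')-\frac14\sum_{j\geq i}s_j$. Since $s\geq\sqrt\epsilon$, we have $0\leq t\leq1$ for small $\epsilon_0$. Define
\[
\ts\W=\bs B_1(\rho')+\bs B_2(1-\rho)+\bs B_3(t_*-t)+\sum_{j<i}\bs Z_{v_{j+1}(\x_v)} .
\]
Then $\X=\W+\sqrt s\,\N$ and $\X_{\rho'}(\x_{v'})=\W+\sqrt s\,\N_{v'}$, where $\N$ and the $\N_{v'}$ are standard Gaussian vectors. The vector $\N$ is independent of $\W$. The family $(\N_{v'})$ is independent of $(\W,\Y)$, and its correlations are nonnegative. Let $p=P_s\cl A'(\W)$, a function of $(\W,\Y)$.

\emph{If $p$ is not too small, some child hits $\cl A'$.} Condition on $(\W,\Y)$ with $p\geq e^{-4R}$. Each child hits $\cl A'$ with probability $p$, and a half-space $\{z_1>z\}$ of Gaussian measure $p$ has $z\leq\sqrt{8R}$. By (T5), all the children miss with probability at most $\P[\max_{v'}(\N_{v'})_1\leq\sqrt{8R}]$. By Jensen's inequality and Lemma~\ref{lem:tree}, this maximum has mean at least $a_i/\sigma_i=5\sqrt R$. By concentration, the probability is at most $e^{-R}$.

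\emph{If $p$ is small, a typical $\X$ rarely lies in $\cl A'$.} Write $\Y=\E[\Y|\W]+\varsigma\widetilde\Y$, where $\widetilde\Y$ is standard and $\varsigma^2=1-\rho'^2/(3-s)\geq1/2$. The pair $(\N,\widetilde\Y)$ is independent of $\W$. Its correlation is $\beta/\sqrt2$, with $\beta=\sqrt2(\rho-\rho')/(\varsigma\sqrt s)$. For small $\epsilon_0$,
\begin{equation}
\label{eq:beta}
\beta^2\leq100c_1^2R/k_i,\qquad\beta^2\leq4\bar\rho^2/\sqrt\epsilon\leq\sqrt\epsilon .
\end{equation}
We can realize the law of $(\W,\N,\widetilde\Y)$ as
\[
\N=(\N_1+\N_2)/\sqrt2,\qquad\widetilde\Y=\beta\N_1+\sqrt{1-\beta^2}\,\N_3,
\]
with standard vectors $\N_1,\N_2,\N_3$ independent of each other and of $\W$. Then $(\W,\W+\sqrt{s/2}\,\N_1,\X)$ has the law of $(\W_s,\W_{s/2},\W_0)$.

Let $U$ be the cell of $\cl Q_{i+1}$ containing $\X$. Conditionally on $\W$, the log-ratio $D=\log(\P(U|\N_1)/\P(U))$ equals $\iota_s-\iota_{s/2}$. Put $t'=C(k_i+\sqrt{R\bar b}+R)$. By Lemma~\ref{lem:typical}(b), the event that $\X$ is $i$-typical and $D>t'$ has probability at most $e^{-R}$.

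Conditionally on $\W$, apply Lemma~\ref{lem:change} to $(\N_1,\widetilde\Y)$ and the event $\{U\subset\cl A',\,p<e^{-4R}\}$. For an independent copy of $U$, this event has probability $\E[p\,1_{p<e^{-4R}}|\W]\leq e^{-4R}$. Hence
\[
\P[\X\in\cl A',\ p<e^{-4R},\ D\leq t']\leq e^{\beta^2t'-2R}.
\]
By~\eqref{eq:k} and~\eqref{eq:beta}, $\beta^2\bar b\leq k_i$. Therefore
\[
\beta^2t'\leq C\big(\beta^2k_i+\sqrt{R\beta^2k_i}+\beta^2R\big)\leq C(100c_1^2+10c_1+\sqrt\epsilon)R\leq R
\]
for small $c_1$ and $\epsilon_0$. Adding the three probabilities proves the lemma.
\end{proof}

\subsection{Descending the tree}

\begin{proposition}
\label{prop:lower}
Under~\eqref{eq:dim}, every $b$-bit oblivious scheme for $\Sigma$ satisfies $\cl B_\epsilon(\Sigma)\lesssim b+L\epsilon^{-2}$.
\end{proposition}
\begin{proof}
Suppose that $\Gamma_k(\Sigma)\geq C_*\epsilon$, and use the tree above. Call a level \emph{active} if $R_i\geq\log n_i+2L$. An inactive level has $a_i\leq5\sigma_i(\sqrt{\log n_i}+\sqrt{2L})$. By Lemma~\ref{lem:tree} and~\eqref{eq:k},
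\[
\ts\sum_{i\text{ inactive}}\lambda_ia_i\leq CV/M+C\epsilon\leq V/4
\]
once $M$ and $C_*$ are large. Since $V\gtrsim C_*\epsilon$, we can also ensure that $V\geq4\bar\rho/c_1$.

Call a set $J$ of active levels \emph{heavy} if $\sum_{i\in J}\lambda_ia_i\geq V/4$. For such a set, define
\[
\rho_i^J=\bar\rho\,\frac{\sum_{j\in J,\,j\geq i}\lambda_ja_j}{\sum_{j\in J}\lambda_ja_j},\qquad\cl A_i^J=\{\bs z\in\cl A_\Y:\ \bs z\text{ is $j$-typical for all $j\in J$ with }j\geq i\}.
\]
Then $\rho_{i_0}^J=\bar\rho$, $\rho_{L+1}^J=0$, and $\rho^J_i-\rho^J_{i+1}\leq c_1\lambda_ia_i$. The set $\cl A^J_{i+1}$ is a union of cells of $\cl Q_{i+1}$.

For a node $v$ of level $i$, consider the implication
\begin{equation}
\label{eq:step}
\X_{\rho_i^J}(\x_v)\in\cl A_i^J\quad\Longrightarrow\quad\X_{\rho_{i+1}^J}(\x_{v'})\in\cl A_{i+1}^J\ \text{ for some child }v'\text{ of }v.
\end{equation}
If $i\notin J$, it holds for the child that shares the representative of $v$. If $i\in J$, Lemma~\ref{lem:exchange} shows that it fails with probability at most $3e^{-2L}/n_i$. Thus~\eqref{eq:step} holds for all heavy $J$ and all nodes at once, except with probability $3L2^Le^{-2L}\leq0.01$.

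Let $\x_\circ$ represent the root, and let $J$ be the random set of active levels at which $\X_{\bar\rho}(\x_\circ)$ is typical. By Lemma~\ref{lem:typical}(a), the levels at which this point is not typical contribute at most $0.03V$ to $\sum_i\lambda_ia_i$ on average. They contribute more than $V/2$ with probability at most $0.06$. So $J$ is heavy with probability at least $0.94$. By Lemma~\ref{lem:test}, $\X_{\bar\rho}(\x_\circ)\in\cl A_\Y$ with probability at least $0.74$.

With probability at least $0.67$, we can therefore iterate~\eqref{eq:step} from the root to a leaf $\x$ with $\X_0(\x)\in\cl A_\Y$. Lemma~\ref{lem:test} bounds this probability by $0.26$, a contradiction.

Hence $\Gamma_k(\Sigma)<C_*\epsilon$. The allocation $C_*^2k$ is then feasible in the definition of $\cl B_\epsilon(\Sigma)$, and its cost is $O(\bar b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
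It remains to treat the confidence term. A bound of this kind is known~\cite{JW}, and we include a short proof. For a single point, Lemma~\ref{lem:test} needs no tree: take $\bs Z=0$ and $t_*=2$. Fix the seed. The cells of $\cl Q_{L+1}$ of probability less than $2^{-b-2}$ have total probability at most $1/4$. Apply Lemma~\ref{lem:change} to the other cells, with $\N=\X_{\bar\rho}/\sqrt3$, $\beta^2=\bar\rho^2/3$ and $t=b+2$. Since $\X_0$ is independent of $\Y$, averaging over the seed gives
\[
0.74-0.25\leq e^{\bar\rho^2(b+2)/3}\sqrt{1.01\delta}.
\]
Thus $\log(1/\delta)\lesssim1+\epsilon^2b$. Together with Prop.~\ref{prop:lower} and $L\asymp\log\log(1/\epsilon)$, this proves (ii).

If $\delta\leq1/\log(1/\epsilon)$ and $\epsilon_0$ is small, the same inequality gives $L\lesssim\log(1/\delta)\lesssim\epsilon^2b$. Then Prop.~\ref{prop:lower} and part (i) prove (iii).
\end{proof}

\section{Covering numbers at the scale of the error do not suffice}
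\label{sec:cover}

For our kernel, \cite[Cor.~3]{SJ} states that $O(\epsilon^{-2}(1+\cl H_{\epsilon/(8+6\pi)}(S)))$ one-bit features suffice on $S$ with constant probability, in every dimension. This cannot hold, either for square waves or for any other encoder.

Indeed, take $\Sigma=(\epsilon/30)\bb B^d$. Every set $\phi(\Sigma)\cup\{\y_0\}$ is covered by two balls of radius $\epsilon/30$, so the statement would give $b^*(\Sigma,\epsilon,1/4)=O(\epsilon^{-2})$. But $w(\Sigma)^2\asymp\epsilon^2d$, and~\eqref{eq:dim} holds for large $d$. Theorem~\ref{thm:main} and Prop.~\ref{prop:est} then give $b^*\gtrsim d\log(1/\epsilon)$.

The gap is in the proof of~\cite[Prop.~5]{SJ}, which bounds $\E\sup_{\|\bs r\|\leq\eta}|\langle\bs\omega,\bs r\rangle|$ as if the supremum were outside the expectation. That step is valid if the constant $C_\Lambda$ of~\cite{SJ} is taken equal to $\E\|\bs\omega\|$, which divides the covering radius by about $\sqrt d$. The identity~\eqref{eq:mean}, the only result of~\cite{SJ} that we use, is unaffected.

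\section{Conclusion}
\label{sec:concl}

Under the assumptions of Theorem~\ref{thm:main}, the bitrate of uniform oblivious Gaussian kernel approximation is given by a precision allocation problem. Periodic features attain it, once the square wave is replaced by a staircase adapted to the complexity of the set. Sets that keep their width at small scales cost a factor $\log(1/\epsilon)$ that no encoder avoids.

Several cases are left open. We do not know whether the additive $\epsilon^{-2}\log\log(1/\epsilon)$ can be removed at constant confidence. We have not treated dimensions below~\eqref{eq:dim}, sets much larger than the kernel bandwidth, or other kernels. Finally, our lower bound uses nonlinear Lipschitz images of $\Sigma$, so it does not determine the cost of serving only the isometric copies of a set.

\end{document}
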